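# The simple score estimator in the monotone single index model with proportionally many normal covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** The simple score estimator (SSE) fits the link of a monotone single index model by isotonic regression and solves a score equation for the index on the same data. We study this equation for standard normal covariates when the ratio of dimension to sample size tends to $\kappa\in(0,1)$. For a noisy, continuously distributed response with finite variance, the limits of its approximate roots correspond exactly to the solutions of two scalar equations with a slope constraint. These solutions give the limiting error and the limit of the fitted link. The error of any approximate root can be estimated consistently without tuning parameters. For a step link with small normal errors there is no approximate root.

The Lagrange version of the equation is treated by an inequality which bounds a relative entropy by the Lagrange multiplier. With normal errors, its approximate roots in the hemisphere around the true index have a unique limit in two cases: if the link is linear, and if the link satisfies smoothness and slope conditions and $\kappa$ times the error variance is small.

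*AMS subject classifications:* 62G05, 62G20. *Keywords:* single index model, isotonic regression, Lagrange multiplier, proportional asymptotics.

## 1. Introduction

In the monotone single index model one observes $n$ independent copies $(X_i,Y_i)$ of a pair satisfying
$$Y=\psi_0(\alpha_0^TX)+\varepsilon,\qquad \mathbb E(\varepsilon\mid X)=0,$$
where $\alpha_0\in\mathbb R^d$ is an unknown unit vector and $\psi_0$ an unknown nondecreasing function. For a unit vector $\alpha$, let $\hat\psi_{n,\alpha}$ be the nondecreasing least squares fit of the $Y_i$ on the $\alpha^TX_i$, and put
$$S_n(\alpha)=\frac1n\sum_{i=1}^n\{Y_i-\hat\psi_{n,\alpha}(\alpha^TX_i)\}X_i .$$
The SSE of [3] looks for a zero of this score. In Groeneboom's Lagrange formulation [10] the equation is $S_n(\alpha)=\lambda\alpha$, with multiplier $\lambda=\alpha^TS_n(\alpha)$. Since $S_n$ is discontinuous, the estimator is computed by minimizing $\|(I-\alpha\alpha^T)S_n(\alpha)\|_2$. The version in [2] minimizes $\|S_n(\alpha)\|_2$. The zeros of $S_n$ are also the fixed points of the Isotron [11].

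We call a sequence of random unit vectors $\hat\alpha_n$ an *approximate root* if $\|S_n(\hat\alpha_n)\|_2\to0$ in probability. We call it an *approximate Lagrange root* if $\|(I-\hat\alpha_n\hat\alpha_n^T)S_n(\hat\alpha_n)\|_2\to0$ in probability.

For fixed $d$ the SSE is asymptotically normal under regularity conditions [2, 3, 10]. The effect of increasing $d$ was explored by simulation in [3] and [10], and a rate for a related sparse estimator is proved in [6]. When $d$ is proportional to $n$, exact limits are known for minimizers of a convex loss that is fixed in advance [4, 7, 8, 15, 16]. In [14] the link is estimated by deconvolution, and sample splitting keeps it independent of the data used for the index. These results do not apply to the SSE. Its link is a step function, refitted at every $\alpha$ on the same observations. Moreover the multiplier is nonpositive, so that even for a given link the Lagrange equation is in general not the first order condition of a convex problem.

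Our purpose is to determine the behavior of the SSE in this regime. With $Z=\alpha_0^TX$, we use the following conditions.

- **A1.** $X\sim N(0,I_d)$ and $d/n\to\kappa\in(0,1)$.
- **A2.** The conditional law of $Y$ given $X$ depends only on $Z$, and the law $P$ of $(Z,Y)$ does not depend on $n$. Moreover $\mathbb EY^2<\infty$, $Y$ has no atoms, and $Y$ is not a function of $Z$.
- **A3.** A2 holds, $\psi_0$ is not constant, and $\varepsilon\sim N(0,\sigma^2)$ is independent of $X$, with $\sigma>0$.
- **A4.** $\psi_0$ is three times continuously differentiable, $0<a\le\psi_0'\le b$, and $(1+|z|)|\psi_0''(z)|+|\psi_0'''(z)|\le b$.

The limits are described as follows. Let $G$ be standard normal and independent of $(Z,Y)$. For $|m|<1$ and $\gamma>0$ put
$$\tau=\sqrt{1-m^2},\qquad V=mZ+\tau G+\gamma Y,\qquad g(v)=\mathbb E(Y\mid V=v).\tag{1.1}$$
The function $g$ is real analytic, being a ratio of Gaussian convolutions. Let $\mathcal S$ be the set of pairs $(m,\gamma)$ such that
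$$\mathbb E\operatorname{cov}(Z,Y\mid V)=0,\qquad \gamma^2\,\mathbb E\operatorname{var}(Y\mid V)=\kappa\tau^2,\tag{1.2}$$
and
$$0\le\gamma g'(v)\le1\quad\text{for all }v.\tag{1.3}$$

Under A1 and A2, Theorem 5.1 shows that the limits of approximate roots are exactly the points of $\mathcal S$. The number $m$ is the limit of $\hat\alpha_n^T\alpha_0$, and the fitted link tends to the function $\psi_*$ defined by
$$\psi_*\{v-\gamma g(v)\}=g(v).\tag{1.4}$$
So two numbers determine the limit of the infinite-dimensional parameter as well. Corollary 5.1 gives an estimate of the error and, under A3, confidence intervals for coefficients of order $d^{-1/2}$.

Theorem 6.1 treats Lagrange roots with $\alpha^T\alpha_0\ge0$ under A1 and A3. It shows that the multiplier tends to zero and that $\mathcal S$ is a single point, if the link is linear or if A4 holds and $\kappa\sigma^2$ is small.

Both theorems rest on the entropy inequality of Section 4. Its proof adapts the Kac–Rice computations of [1, 12], which count exact critical points of a given smooth loss. The new element is a volume argument which needs only approximate solutions and whose constants do not depend on the link.

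## 2. Two illustrative examples

We begin with some consequences of (1.2). Put $R=Y-g(V)$. Suppose that $g'$ is bounded and that the first equation, $\mathbb ERZ=0$, holds. Gaussian integration by parts gives
$$0=\mathbb ERV=-\tau^2\mathbb Eg'(V)+\gamma\mathbb ER^2.$$
The second equation is then equivalent to
$$\gamma\,\mathbb Eg'(V)=\kappa.\tag{2.1}$$
On $\mathcal S$, therefore, $\gamma g'$ is not identically $0$ or $1$. By analyticity $g(v)$ and $v-\gamma g(v)$ are strictly increasing, so (1.4) makes sense. Also $V-\gamma g(V)-\gamma R=mZ+\tau G$, and $R$ is orthogonal to functions of $V$. Hence
$$\mathbb E\{V-\gamma g(V)\}^2=1-\kappa\tau^2 .\tag{2.2}$$

Now assume A3. The variable $\xi=\tau\varepsilon-\gamma\sigma^2G$ is independent of $(Z,V)$, and
$$(\tau^2+\gamma^2\sigma^2)Y=\tau^2\psi_0(Z)+\gamma\sigma^2(V-mZ)+\tau\xi .$$
So (1.2) implies
$$\tau^2\,\mathbb E\operatorname{cov}\{Z,\psi_0(Z)\mid V\}=\gamma\sigma^2m\,\mathbb E\operatorname{var}(Z\mid V),\qquad \frac{\gamma^2\sigma^2}{\tau^2+\gamma^2\sigma^2}\le\kappa .\tag{2.3}$$
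The first relation is equivalent to the first equation of (1.2). It shows that $m>0$ on $\mathcal S$.

**The linear link.** Let $\psi_0$ be linear with slope $\beta>0$. The first equation says that $\tau^2\beta=\gamma\sigma^2m$. Then $R$ is a multiple of $\xi$, so the second equation says that equality holds in the second relation of (2.3), and $\gamma g'\equiv\kappa$. Thus $\mathcal S$ is the single point given by
$$\frac{\tau^2}{m^2}=\frac{\kappa}{1-\kappa}\,\frac{\sigma^2}{\beta^2},\qquad \gamma=\frac{\kappa m}{(1-\kappa)\beta},\qquad m>0.\tag{2.4}$$
The function $\psi_*$ is linear with slope $\beta/m$, so the fitted link is too steep. The covariance formula for fixed $d$ in [10] would suggest $\kappa\sigma^2/\beta^2$ for the squared error.

For the next example, and for Section 6, we rescale. For $m\ge0$ put
$$\theta=\frac{\gamma}{m+\gamma},\quad \bar\tau=\frac{\tau}{m+\gamma},\quad s^2=\bar\tau^2+\theta^2\sigma^2,\quad T=(1-\theta)Z+\theta\psi_0(Z).$$
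Then
$$\bar V:=\frac V{m+\gamma}=T+sN,\qquad Y=\psi_0(Z)+\frac{\theta\sigma^2}{s}N+\zeta,\tag{2.5}$$
where $Z$, $N\sim N(0,1)$ and $\zeta\sim N(0,\sigma^2\bar\tau^2/s^2)$ are independent. Let $\bar g(v)=\mathbb E(Y\mid\bar V=v)$, so that $\gamma g'(V)=\theta\bar g'(\bar V)$. Differentiation of Bayes' formula gives
$$\bar g'(\bar V)=\frac{\operatorname{cov}\{\psi_0(Z),T\mid V\}}{s^2}+\frac{\theta\sigma^2}{s^2}\{1-\operatorname{var}(N\mid V)\}.\tag{2.6}$$

**The step link.** Here the constraint (1.3) can exclude all solutions.

**Lemma 2.1.** *Let A3 hold with $\psi_0=1_{(0,\infty)}$, and let $\kappa\in(0,1)$. Then $\mathcal S$ is empty for all sufficiently small $\sigma$.*

*Proof.* Let $(m,\gamma)\in\mathcal S$. Condition on $\bar V=\theta/2$, and write $\mathbb E'$ for the conditional expectation. Then $Z$ is symmetric, and $|T-\theta/2|=L:=\theta/2+D$, where $D=(1-\theta)|Z|$. The density of $D$ on $(0,\infty)$ is proportional to $\exp\{-L^2/(2s^2)-D^2/(2(1-\theta)^2)\}$, so integration by parts gives $\mathbb E'DL\le s^2$.

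By (2.3), $\theta^2\sigma^2/s^2\le\kappa$. Using $\theta L/2=L^2-DL$ in (2.6), we get
$$1\ge\theta\bar g'(\theta/2)\ge(1-\kappa)\frac{\mathbb E'L^2}{s^2}-1\ge\frac{(1-\kappa)\theta^2}{4s^2}-1 .$$
Since $s^2\le\bar\tau^2/(1-\kappa)$, this gives $\gamma^2\le8\tau^2/(1-\kappa)^2$, and so $\mathbb E\operatorname{var}(Y\mid V)\ge\kappa(1-\kappa)^2/8$. Hence $q=\mathbb E\operatorname{var}\{\psi_0(Z)\mid V\}$ is bounded away from zero for small $\sigma$.

Let $Z'$ be a conditionally independent copy of $Z$ given $V$. The event $ZZ'<0$ has probability $2q$, and $\mathbb P(|Z|\le x)\le x$. Therefore
$$\mathbb E\operatorname{cov}\{Z,\psi_0(Z)\mid V\}=\mathbb E|Z|1\{ZZ'<0\}\ge2q^2 .$$
By (1.2) the left side equals $-\mathbb E\operatorname{cov}(Z,\varepsilon\mid V)\le\sigma$. This is impossible for small $\sigma$. $\square$

## 3. Limit points of the Lagrange equation

Assume A1 and A2. After a rotation, $\alpha_0$ is the first basis vector. Our final assertions concern convergence in probability, so we may take the $(Z_i,Y_i)$ from one infinite i.i.d. sequence. We condition on a realization whose empirical distributions converge to $P$, together with their second moments.

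With $p=d-1$, the remaining covariates form the matrix $\sqrt nA$, where $A$ is $n\times p$ with independent $N(0,1/n)$ entries. Almost surely its operator norm satisfies $\|A\|\le3$ for large $n$. For vectors of any length we write $\langle x,y\rangle_n=n^{-1}\sum x_iy_i$, with norm $\|\cdot\|_n$. Bold letters denote vectors of sample values, and functions act on vectors coordinatewise.

For a unit vector $\alpha=(m_n,x/\sqrt n)$, put
$$\mathbf U=m_n\mathbf Z+Ax,\qquad \mathbf F=\hat\psi_{n,\alpha}(\mathbf U),\qquad r=\mathbf Y-\mathbf F,$$
and let $\pi_n(\alpha)$ be the empirical distribution of the $(Z_i,Y_i,U_i,F_i)$. We have
$$\|S_n(\alpha)-\lambda\alpha\|_2^2=(\langle\mathbf Z,r\rangle_n-\lambda m_n)^2+\|A^Tr-\lambda x\|_n^2 .\tag{3.1}$$

For a given realization of the matrices $A$, we call $(m,\lambda,\pi)$ a *limit point* if there are unit vectors $\alpha_n$ such that, along a subsequence,
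$$\|S_n(\alpha_n)-\lambda\alpha_n\|_2\to0,\qquad m_n\to m,\qquad\pi_n(\alpha_n)\to\pi\text{ weakly}.$$
The vector $\mathbf F$ arises by averaging $\mathbf Y$ over blocks, so the $F_i^2$ and $r_i^2$ are uniformly integrable under $\pi_n$. Also $\|\mathbf U\|_n$ is bounded. Hence every sequence along which the projected score tends to zero has a limit point.

For $(Z,Y,U,F)\sim\pi$ we write
$$R=Y-F,\qquad\rho=(\mathbb ER^2)^{1/2},\qquad\tau=\sqrt{1-m^2}.$$
A pair of variables is *comonotone* if its support is totally ordered. If one of the two has no atoms, the other is then a nondecreasing function of it.

**Lemma 3.1.** *Almost surely, every limit point has the following properties.*

(a) *$(Z,Y)\sim P$, $\mathbb EU^2\le16$, $(U,F)$ is comonotone, and $\mathbb E(Y\mid F)=F$. Moreover $\mathbb ERh(U,F)\le0$ for every Lipschitz $h$ that is nondecreasing in both arguments.*

(b) *$\mathbb ERU=\lambda\le0$ and $\mathbb ERZ=\lambda m$.*

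(c) *Let $G_0\sim N(0,1)$ be independent of $(Z,Y)$. If $f$ is bounded, continuous and 1-Lipschitz in its last argument, then*
$$\left|\{\mathbb Ef(Z,Y,U-mZ)^2\}^{1/2}-\{\mathbb Ef(Z,Y,\tau G_0)^2\}^{1/2}\right|\le\tau\sqrt\kappa .$$

(d) *$\tau>0$ and $\rho>0$.*

*Proof.* Isotonic residuals sum to zero on each level set of the fit, and have a nonpositive inner product with each nondecreasing function of $\mathbf U$. These relations and (3.1) pass to the limit by uniform integrability. This gives (a) and (b).

Part (c) is a form of the Wasserstein bound of [13]. Let $W=\sqrt nA$, and let $\xi_1\in\mathbb R^n$ and $\xi_2\in\mathbb R^p$ be independent standard normal vectors. For compact $\mathcal U\subset\mathbb R^n$, Gordon's min–max inequality [9] gives
$$\mathbb P(We\in\mathcal U\text{ for some unit vector }e)\le2\,\mathbb P\{\operatorname{dist}(\xi_1,\mathcal U)\le\|\xi_2\|_2\}.$$
Let $\mathcal U$ consist of the $u$ with $\|u\|_n\le3$ for which $\|f(\mathbf Z,\mathbf Y,u)\|_n$ differs from $\{\mathbb Ef(Z,Y,G_0)^2\}^{1/2}$ by at least $\sqrt\kappa+\delta$. The map $u\mapsto\|f(\mathbf Z,\mathbf Y,u)\|_n$ is 1-Lipschitz for $\|\cdot\|_n$, so the right side is exponentially small. The Borel–Cantelli lemma, applied to a countable dense family of functions $f$, and rescaling by $\tau$ give (c).

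We note that (c) implies:
$$\text{if $U$ is a function of $(Z,Y)$, then }\tau=0.\tag{3.2}$$
Indeed, take $f(z,y,u)=\min\{|u-h(z,y)|,K\}$, let $h(Z,Y)$ approach $U-mZ$ in probability, and let $K\to\infty$. We get $\tau\le\tau\sqrt\kappa$.

For (d), suppose that $\tau=0$. Then $U=\pm Z$, so $F$ is a function of $Z$, and $R=h(Z,Y)$ for some $h$. By (3.1), $\|A^Tr\|_n\to0$. Almost surely $\|A^T\tilde h(\mathbf Z,\mathbf Y)\|_n^2\to\kappa\mathbb E\tilde h^2$ for all $\tilde h$ in a countable set of bounded continuous functions that is dense in $L_2(P)$. Hence $\kappa\mathbb E\tilde h^2\le9\mathbb E(h-\tilde h)^2$ for these $\tilde h$, which forces $h=0$. Then $Y$ is a function of $Z$, contrary to A2.

Finally, if $\rho=0$, then $U$ is comonotone with $Y$ and thus a function of $Y$. This contradicts (3.2). $\square$

## 4. An entropy inequality

For a limit point define
$$\gamma=\frac{\tau\sqrt\kappa}{\rho},\qquad G=\frac{U-mZ-\gamma R}{\tau},\qquad V=U+\gamma F=mZ+\tau G+\gamma Y.\tag{4.1}$$
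At this stage the law of $G$ is unknown. Let $\mathrm{KL}$ denote the Kullback–Leibler divergence of the law of $(Z,Y,G)$ from $P\otimes N(0,1)$.

**Theorem 4.1.** *Let A1 and A2 hold. Almost surely, every limit point satisfies*
$$\mathrm{KL}\le2\gamma|\lambda| .\tag{4.2}$$
*If $\lambda=0$, the second moments of $\pi_n(\alpha_n)$ also converge to those of $\pi$.*

We first describe the idea. We regard $x$ and $r$ as separate unknowns, related by an inverse link $\chi$. Apart from the term with $\lambda$, the equations then define a monotone operator. Reversing the sign of $\lambda$ and adding a small multiple of the identity gives a diffeomorphism whose increments dominate those of the original equations. So one approximate solution produces a whole set of them, with known volume in the new coordinates. We bound the expectation of this volume.

Let $\phi$ be the standard normal density. A continuous function $f$ on $\mathbb R^3$ is a *test function* if, for some $C$ and all arguments,
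$$\int e^{f(z,y,u)}\phi(u)\,du\le1,\qquad|f(z,y,u)-f(z,y,u')|\le C(1+|u|+|u'|)|u-u'| .$$

**Lemma 4.1.** *For every test function $f$, $M\ge1$ and $\delta>0$ there is an $\eta>0$ with the following property. Let $|m|\le1$, $\lambda\in[-M,0]$, $\tau,\rho\in[1/M,M]$ and $\gamma=\tau\sqrt\kappa/\rho$. Let $\chi$ be any nondecreasing, continuously differentiable function. For $r\in\mathbb R^n$ put*
$$u(r)=\chi(\mathbf Y-r)-m\mathbf Z,\qquad\mathbf G(r)=\frac{u(r)-\gamma r}{\tau},\qquad\Lambda(r)=\frac1n\sum_if\{Z_i,Y_i,G_i(r)\}.$$
*Let $E_n$ be the event that $\|A\|\le3$ and that some $(x,r)\in\mathbb R^p\times\mathbb R^n$ satisfies $\Lambda(r)\ge2\gamma|\lambda|+\delta$ and*
$$\|Ax-u(r)\|_n+\|A^Tr-\lambda x\|_n+\big|\|x\|_n-\tau\big|+\big|\|r\|_n-\rho\big|\le\eta .$$
*Then $\mathbb P(E_n)\le e^{-n\delta/2}$ for large $n$.*

*Proof.* Let $t<\gamma/2$ and $\epsilon$ be small positive numbers, and put $t_1=|\lambda|+t$. Constants $C$ depend only on $f$, $M$ and $\kappa$, and constants $C_t$ also on $t$. None depends on $\chi$.

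*Step 1: from one solution to a volume.* The map $\mathcal A(x,r)=(-A^Tr,\ Ax-u(r))$ is monotone, since its linear part is skew and $-u_i$ is nondecreasing in $r_i$. Put
$$\mathcal T(x,r)=\mathcal A(x,r)+(\lambda x,0),\qquad\mathcal M(x,r)=\mathcal A(x,r)+(t_1x,tr).$$
Since $\mathcal M$ is strongly monotone, it is a diffeomorphism of $\mathbb R^{p+n}$ whose inverse is $1/t$-Lipschitz. Introduce the norm
$$|(y_1,y_2)|_*^2=\frac{\|y_1\|_n^2}{t_1-\lambda}+\frac{\|y_2\|_n^2}{t},$$
and let $B_\epsilon$ be its centered ball of radius $\epsilon$. If $w-w'=(h_1,h_2)$, expansion of the squares gives
$$|\mathcal Mw-\mathcal Mw'|_*^2-|\mathcal Tw-\mathcal Tw'|_*^2=2\langle\mathcal Aw-\mathcal Aw',w-w'\rangle_n+t\|h_1\|_n^2+t\|h_2\|_n^2\ge0.\tag{4.3}$$

Choose $\eta$ so small that a point $w_0=(x_0,r_0)$ as in $E_n$ has $|\mathcal Tw_0|_*\le\epsilon^2$. Let $w=(x,r)$ satisfy $\mathcal Mw\in\mathcal Mw_0+B_\epsilon$. By (4.3), $\mathcal Tw\in B_{\epsilon(1+\epsilon)}$. Also $\|w-w_0\|_n\le C_t\epsilon$. Since $u(r)$ is close to $Ax$, it follows that $\|u(r)-u(r_0)\|_n\le C_t\epsilon$, however steep $\chi$ is.

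Using also $\langle Ax,r\rangle_n=\langle x,A^Tr\rangle_n$, we see that $w$ belongs to the nonrandom set $\mathcal D$ defined by
$$\big|\|x\|_n-\tau\big|+\big|\|r\|_n-\rho\big|+|\langle u(r),r\rangle_n-\lambda\tau^2|\le C_t\epsilon,$$
$$\|u(r)\|_n\le C,\qquad\Lambda(r)\ge2\gamma|\lambda|+\delta-C_t\epsilon .$$
The change of variables formula and Fubini's theorem now yield
$$\mathbb P(E_n)\operatorname{vol}(B_\epsilon)\le\int_{\mathcal D}\mathbb E\Big[1\{\mathcal Tw\in B_{\epsilon(1+\epsilon)},\ \|A\|\le3\}\det\mathcal M'(w)\Big]dw.\tag{4.4}$$

*Step 2: the determinant.* Fix $w\in\mathcal D$. Let $\Delta$ be the diagonal matrix with the nonrandom entries $\Delta_i=t+\chi'(Y_i-r_i)$. Then
$$\det\mathcal M'(w)=\det\Delta\,\det(t_1I+A^T\Delta^{-1}A).$$
Choose orthonormal bases whose first vectors are proportional to $r$ and $x$. In these bases, replace the first row and column of $A$ by independent copies. The resulting matrix $\tilde A$ has the law of $A$ and is independent of $\mathcal Tw$, and $A-\tilde A$ has rank at most two. By interlacing of singular values, on $\{\|A\|\le3\}$ the determinant is at most $(1+9/t^2)^2$ times the same determinant with $\tilde A$ in place of $A$.

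A squared $k\times k$ minor of $\tilde A$ has mean $k!\,n^{-k}$. Let $e_j$ denote the elementary symmetric polynomials, and put $\gamma_1=\gamma-t$. By the Cauchy–Binet formula, the determinant with $\tilde A$ has mean
$$\sum_{k=0}^p\binom pk\frac{k!}{n^k}\,t_1^{p-k}e_{n-k}(\Delta)=\frac{p!}{(n\gamma_1)^p}\sum_{k=0}^p\frac{(n\gamma_1t_1)^{p-k}}{(p-k)!}\,\gamma_1^ke_{n-k}(\Delta).$$
The fraction inside the last sum is at most $e^{n\gamma_1t_1}$, and $\sum_k\gamma_1^ke_{n-k}(\Delta)\le\prod_i(\Delta_i+\gamma_1)$. By Stirling's formula the mean is therefore at most
$$\exp\Big[n\Big\{\kappa\log\frac{\kappa}{e\gamma}+\gamma|\lambda|+Ct+o(1)\Big\}\Big]\prod_i\{\gamma+\chi'(Y_i-r_i)\}.\tag{4.5}$$

*Step 3: the probability.* We have $Ax\sim N(0,\|x\|_n^2I_n)$. The component of $A^Tr$ orthogonal to $x$ is independent of $Ax$ and has law $N(0,\|r\|_n^2I_{p-1})$. The event $\mathcal Tw\in B_{\epsilon(1+\epsilon)}$ confines this pair to an ellipsoid centered at $(u(r),0)$, of volume at most $\operatorname{vol}(B_\epsilon)e^{2n\epsilon+o(n)}$.

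On $\mathcal D$, the quantity $\|u(r)\|_n^2/\tau^2$ is within $C_t\epsilon$ of $\|\mathbf G(r)\|_n^2+2\gamma\lambda-\kappa$. Bounding the normal density on the ellipsoid, we get
$$\frac{\mathbb P(\mathcal Tw\in B_{\epsilon(1+\epsilon)})}{\operatorname{vol}(B_\epsilon)}\le\exp\Big[n\Big\{\frac\kappa2\log\frac{e}{2\pi\rho^2}+\gamma|\lambda|+C_t\epsilon+o(1)\Big\}\Big]\prod_i\frac{\phi\{G_i(r)\}}{\tau}.\tag{4.6}$$

*Step 4: integration.* Insert (4.5) and (4.6) in (4.4). Since $|\partial G_i/\partial r_i|=\{\gamma+\chi'(Y_i-r_i)\}/\tau$, the two products turn $dr$ into the standard normal measure for $\mathbf G$. So $\chi$ disappears. By Markov's inequality and the definition of a test function, the integral over $r$ is at most $\exp\{-n(2\gamma|\lambda|+\delta-C_t\epsilon)\}$.

The integral over $x$ is bounded by the volume of a ball, which is at most $\exp[n\{\frac\kappa2\log(2\pi e\tau^2/\kappa)+C_t\epsilon+o(1)\}]$. By the choice of $\gamma$,
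$$\kappa\log\frac\kappa{e\gamma}+\frac\kappa2\log\frac e{2\pi\rho^2}+\frac\kappa2\log\frac{2\pi e\tau^2}{\kappa}=0 .$$
Hence $\mathbb P(E_n)\le\exp[n\{-\delta+Ct+C_t\epsilon+o(1)\}]$. Choose first $t$, then $\epsilon$, and then $\eta$. $\square$

*Proof of Theorem 4.1.* We use a countable set of test functions. It contains $f_0-\log\int e^{f_0(z,y,u)}\phi(u)\,du$ for $f_0$ in a uniformly dense set of compactly supported Lipschitz functions. It also contains $cu^2+\frac12\log(1-2c)$ for rational $c\in(0,1/2)$.

Next, take a countable set of smooth nondecreasing 1-Lipschitz functions $h_0$ which approximate uniformly every nondecreasing 1-Lipschitz function that is constant on each side of a compact interval. Let $\mathcal H$ consist of the functions $h(v)=(1-c)h_0(v)+cv$ with rational $c\in(0,1)$.

Apply Lemma 4.1 with all these test functions, all rational parameters, and $\chi(y)=h^{-1}(y)-y$ for $h\in\mathcal H$. Almost surely, each of the resulting sequences of events occurs only finitely often.

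On this event, consider a limit point and the vectors along its subsequence. We claim that, for each of our test functions,
$$\limsup\frac1n\sum_if\Big(Z_i,Y_i,\frac{U_i-mZ_i-\gamma r_i}\tau\Big)\le2\gamma|\lambda| .\tag{4.7}$$
Suppose that the average exceeds the right side by $2\delta$ along a further subsequence, with $\delta>0$ rational. By Lemma 3.1(d) we can choose a suitable $M$, and then $\eta$ as in Lemma 4.1.

Put $\mathbf v=\mathbf U+\mathbf F$. By comonotonicity $\mathbf F=h_n(\mathbf v)$, where $h_n$ is nondecreasing and 1-Lipschitz and $h_n(0)$ is bounded. (This is Minty's parametrization of a monotone graph.) Since the $F_i^2$ are uniformly integrable, replacing $h_n$ by its boundary values outside a large fixed interval changes $\mathbf F$ arbitrarily little in $\|\cdot\|_n$. By the Arzelà–Ascoli theorem, for any $\eta'>0$ there is thus an $h\in\mathcal H$ with $\|h(\mathbf v)-\mathbf F\|_n\le\eta'$ infinitely often.

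The vector $r'=\mathbf Y-h(\mathbf v)$ is then within $\eta'$ of $r$, and $\chi(\mathbf Y-r')=\mathbf v-h(\mathbf v)$ is within $\eta'$ of $\mathbf U$. Take $\eta'$ small, and take rational parameters close to $m,\lambda,\tau,\rho$. By (3.1), the pair $(x,r')$ makes $E_n$ occur infinitely often. This contradiction proves (4.7).

For the first family of test functions, (4.7) and Jensen's inequality give
$$\mathbb Ef_0(Z,Y,G)-\log\mathbb Ee^{f_0(Z,Y,G_0)}\le2\gamma|\lambda|.$$
The supremum of the left side is $\mathrm{KL}$, by the Donsker–Varadhan formula. This proves (4.2).

If $\lambda=0$, the second family with $c\downarrow0$ gives
$$\limsup\|\mathbf U-m\mathbf Z-\gamma r\|_n^2/\tau^2\le1=\mathbb EG^2.$$
Hence the $U_i^2$ are uniformly integrable as well. $\square$

## 5. Exact asymptotics of the approximate roots

For $(m,\gamma)\in\mathcal S$, let $\pi_{m,\gamma}$ be the law of $(Z,Y,V-\gamma g(V),g(V))$ in (1.1). Let $W_2$ be the quadratic Wasserstein distance, and put
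$$D_n(\alpha;m,\gamma)=|\alpha^T\alpha_0-m|+W_2\{\pi_n(\alpha),\pi_{m,\gamma}\}.$$

**Theorem 5.1.** *Let A1 and A2 hold.*

(i) *Every approximate root satisfies $\inf_{(m,\gamma)\in\mathcal S}D_n(\hat\alpha_n;m,\gamma)\to0$ in probability.*

(ii) *For each $(m,\gamma)\in\mathcal S$ there is an approximate root with $D_n(\hat\alpha_n;m,\gamma)\to0$ in probability.*

(iii) *If $\mathcal S$ is empty, then $\min_{\|\alpha\|_2=1}\|S_n(\alpha)\|_2$ is bounded away from zero in probability.*

**Remark 5.1.** If $\mathcal S$ is not empty, (ii) shows that the SSE of [2] is an approximate root, so (i) applies to it. Lemma 2.1 shows that case (iii) occurs for every $\kappa\in(0,1)$.

*Proof.* Consider a limit point with $\lambda=0$. By Theorem 4.1, $G$ in (4.1) is standard normal and independent of $(Z,Y)$, so $V$ is as in (1.1). By comonotonicity, $\gamma F$ is a nondecreasing 1-Lipschitz function of $V$.

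We have $\mathbb ERV=\lambda=0$. If $h$ is 1-Lipschitz, both functions $v\pm h(v)$ are nondecreasing, so Lemma 3.1(a) gives $\mathbb ERh(V)=0$. Therefore $F=\mathbb E(Y\mid V)=g(V)$, and (1.3) holds. The equations (1.2) follow from Lemma 3.1(b) and the definition of $\gamma$. Thus $(m,\gamma)\in\mathcal S$ and $\pi=\pi_{m,\gamma}$, and the convergence holds in $W_2$.

Part (i) follows by passing to subsequences along which the score tends to zero almost surely. If $\mathcal S$ is empty, there is almost surely no limit point with $\lambda=0$, which gives (iii).

For (ii) we use approximate message passing started at its fixed point, as in [7, 15]. Put
$$J(u)=J(u;Z,Y)=\frac\gamma\tau\{Y-g(mZ+\tau u+\gamma Y)\}.$$
This function is 1-Lipschitz in $u$. By (1.2) and (2.1), $\mathbb EJ(G)^2=\kappa$ and $\mathbb EJ'(G)=-\kappa$. Take a nonrandom $q^0\in\mathbb R^p$ with $\|q^0\|_n=1$, put $\mathbf J^{-1}=0$, and define
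$$\mathbf G^k=Aq^k-\mathbf J^{k-1},\qquad\mathbf J^k=J(\mathbf G^k;\mathbf Z,\mathbf Y),\qquad q^{k+1}=q^k+\kappa^{-1}A^T\mathbf J^k .$$

For this recursion the state evolution theorem [5] says the following. For fixed $k$, the empirical law of $(Z_i,Y_i,G_i^0,\dots,G_i^k)$ converges in $W_2$, in probability, to that of $(Z,Y,G^0,\dots,G^k)$. Here $(G^j)$ is a centered Gaussian sequence independent of $(Z,Y)$. Its covariances satisfy
$$\Sigma_{00}=1,\qquad\Sigma_{0,k+1}=0,\qquad\Sigma_{j+1,k+1}=\kappa^{-1}\mathbb EJ(G^j)J(G^k),$$
and $\langle q^j,q^k\rangle_n\to\Sigma_{jk}$ in probability.

It follows that $\Sigma_{kk}=1$, and that $\Sigma_{k+1,k+2}=\Gamma(\Sigma_{k,k+1})$ for a fixed function $\Gamma$. By the Hermite expansion, $\Gamma$ is a power series with nonnegative coefficients, and
$$\Gamma(1)=1,\qquad\Gamma'(1)=\kappa^{-1}\mathbb E\{\gamma g'(V)\}^2<\kappa^{-1}\mathbb E\gamma g'(V)=1 .$$
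So $\Sigma_{k,k+1}\to1$.

Let $k=k_n\to\infty$ sufficiently slowly. Let $\hat\alpha_n$ be the normalization of $(m,\tau q^k/\sqrt n)$, and put $r'=\tau\mathbf J^k/\gamma$. In probability, $\|A^Tr'\|_n\to0$ and $\langle\mathbf Z,r'\rangle_n\to0$. Since $Aq^k=\mathbf G^k+\mathbf J^{k-1}$, the empirical law of $(Z_i,Y_i,\hat\alpha_n^TX_i,Y_i-r_i')$ tends to $\pi_{m,\gamma}$ in $W_2$.

It remains to show that the isotonic fit $\mathbf F$ at $\hat\alpha_n$ is close to $\mathbf F'=\mathbf Y-r'$. Work along a subsequence on which the above convergences hold almost surely, and take any joint weak limit $(Y,U,F,F')$. Then $U$ has no atoms, and $F'=\psi_*(U)=\mathbb E(Y\mid U)$. By comonotonicity $F$ is also a function of $U$. As in Lemma 3.1(a), $\mathbb E(Y-F)F=0$ and $\mathbb E(Y-F)F'\le0$. Consequently
$$\mathbb E(F'-F)^2=\mathbb E(Y-F)(F'-F)\le0 .$$
By uniform integrability $\|\mathbf F-\mathbf F'\|_n\to0$, and (ii) follows from (3.1). $\square$

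The next result does not require $\mathcal S$ to be known or to be a single point. Put
$$\hat\tau_n^2=\frac1d\Big\{n-\sum_{i=1}^n(\hat\alpha_n^TX_i)^2\Big\},\qquad\hat m_n=(1-\hat\tau_n^2)^{1/2},$$
with $\hat\tau_n^2$ truncated to $[0,1]$.

**Corollary 5.1.** *Under A1 and A2, every approximate root satisfies*
$$1-(\hat\alpha_n^T\alpha_0)^2=\hat\tau_n^2+o_p(1).$$
*Suppose also that A3 holds and that the law of $\hat\alpha_n$ is invariant under rotations fixing $\alpha_0$. Then, for nonrandom unit vectors $e_n$ with $e_n^T\alpha_0=O(d^{-1/2})$,*
$$\sqrt d\;e_n^T(\hat\alpha_n-\hat m_n\alpha_0)/\hat\tau_n\to_dN(0,1).$$

*Proof.* The first assertion follows from Theorem 5.1(i) and (2.2). For the second we use the invariance argument of [17]. Write $\hat\alpha_n=m_n\alpha_0+\tau_n\xi_n$, where $\xi_n$ is uniform on the unit sphere orthogonal to $\alpha_0$. Then $\sqrt d\,e_n^T\xi_n\to_dN(0,1)$. All limit points of $\hat\alpha_n$ have $\tau>0$ and, by (2.3), $m>0$. Hence $\hat\tau_n/\tau_n\to1$ and $\hat m_n-m_n\to0$ in probability. $\square$

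**Remark 5.2.** Any rule for selecting a minimizer of $\|S_n\|_2$ acquires the invariance if it is applied in a uniformly random orthonormal basis. Observable corrections of this kind for a fixed convex loss are given in [4].

## 6. The Lagrange multiplier and uniqueness of the limit

The consistency argument in [10] restricts the search to a small neighborhood of $\alpha_0$. We allow the whole hemisphere $\alpha^T\alpha_0\ge0$.

**Theorem 6.1.** *Let A1 and A3 hold, together with one of the following conditions.*

(a) *$\psi_0$ is linear.*

(b) *A4 holds, $\kappa\le\bar\kappa<1$, $\sigma\le\bar\sigma<\infty$ and $\kappa\sigma^2\le\epsilon_0$, where $\epsilon_0>0$ is a sufficiently small constant depending only on $\psi_0$, $\bar\kappa$ and $\bar\sigma$.*

*Then $\mathcal S$ consists of one point $(m,\gamma)$, and every approximate Lagrange root with $\hat\alpha_n^T\alpha_0\ge0$ is an approximate root.*

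*In particular, let $\hat\alpha_n$ minimize $\|(I-\alpha\alpha^T)S_n(\alpha)\|_2$ over this hemisphere, up to $o_p(1)$. Then, in probability, $\hat\alpha_n^T\alpha_0\to m$ and $\hat\psi_{n,\hat\alpha_n}\to\psi_*$ uniformly on compact sets.*

*In case (b), as $\kappa\sigma^2\to0$,*
$$\frac{\tau^2}{m^2}=\{1+o(1)\}\,\sigma^2\gamma_0\,\frac{\mathbb E\{1+\gamma_0\psi_0'(Z)\}^{-2}}{\mathbb E\,\psi_0'(Z)\{1+\gamma_0\psi_0'(Z)\}^{-2}},\quad\text{where}\quad\mathbb E\frac{\gamma_0\psi_0'(Z)}{1+\gamma_0\psi_0'(Z)}=\kappa.\tag{6.1}$$

**Remark 6.1.** Case (b) covers every $\kappa<1$ if the noise is small, and every noise level if $\kappa$ is small.

Put $\beta=\mathbb E\psi_0'(Z)$ and $Q=\gamma_0\psi_0'(Z)/\{1+\gamma_0\psi_0'(Z)\}$. The leading term in (6.1) is $\sigma^2\gamma_0^2\,\mathbb E(1-Q)^2/\mathbb EQ(1-Q)$. By Jensen's inequality it is at least $\kappa\sigma^2/\{(1-\kappa)\beta^2\}$, with equality only for a linear link. It is asymptotic to the classical value $\kappa\sigma^2/\beta^2$ as $\kappa\to0$.

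For the linear least squares estimator the corresponding limit is $\kappa(\operatorname{var}Y-\beta^2)/\{(1-\kappa)\beta^2\}$; see [16]. So, for a nonlinear link in case (b), the SSE is strictly more accurate once $\epsilon_0$ is small.

The main point of the proof is a lower bound for $\mathrm{KL}$. A negative multiplier means that the residuals tend to decrease within the flat pieces of the fit. This costs relative entropy at a rate proportional to $|\lambda|$, and we show that the rate is larger than (4.2) allows.

*Proof.* We show that $\mathcal S$ is one point and that every limit point with $m\ge0$ has $\lambda=0$. The assertions on the minimizer then follow. Indeed, by Theorem 5.1(ii) and $m>0$ it is an approximate Lagrange root, hence an approximate root, and Theorem 5.1(i) applies. In both cases $\gamma g'$ will be bounded away from $1$. So $\psi_*$ is continuous on $\mathbb R$ and the limit of the index has full support, and monotonicity gives uniform convergence on compact sets.

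For a limit point, let $\mu$ be the law of $(Z,Y,V)$ in (4.1). Let $\mu_0$ be its law in (1.1), with the same $m$ and $\gamma$. Then $\mathrm{KL}$ is the divergence of $\mu$ from $\mu_0$. Recall that $F$ is a function $F(V)$.

*Case (a).* The set $\mathcal S$ is given by (2.4). Up to a constant, minus the log density of $\mu_0$ is
$$\frac{z^2}2+\frac{\{y-\psi_0(z)\}^2}{2\sigma^2}+\frac{(v-mz-\gamma y)^2}{2\tau^2}.$$
Let $\mu'$ be the law of $(Z,Y',V)$, where $Y'=F-R$. The map $(z,y,v)\mapsto(z,2F(v)-y,v)$ preserves Lebesgue measure, so $\mu'$ and $\mu$ have the same differential entropy, which is finite by (4.2).

By Lemma 3.1, $\mathbb ERF=0$, $\mathbb ER(U-mZ)=\lambda\tau^2$ and $\mathbb ER\psi_0(Z)=\beta\lambda m$. The divergence of $\mu'$ from $\mu_0$ is therefore
$$\mathrm{KL}+2\gamma\lambda+2\beta\lambda m/\sigma^2\le2\beta\lambda m/\sigma^2\le0 .$$
Hence $\lambda m=0$ and $\mu'=\mu_0$.

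If $m=0$, then $\mathbb E(Z\mid Y',V)=c\,(Y'-\mathbb EY')$ with $c>0$. This gives $\mathbb ERZ=-c\rho^2\neq0$, contrary to Lemma 3.1(b). So $\lambda=0$.

*Case (b).* We use the notation of (2.5). The constants $c,C>0$ below depend only on $\psi_0$.

*Step 1: $\tau$ and $\theta\sigma^2$ are small.* Consider all laws with $m\ge0$ that satisfy Lemma 3.1(a)–(d). They include the laws $\pi_{m,\gamma}$, for which (c) follows from $U-mZ=\tau G+\gamma R$. We claim that $\tau+\theta\sigma^2\to0$ uniformly over these laws as $\epsilon_0\to0$.

Take a sequence of them with $\kappa\sigma^2\to0$. Pass to a subsequence along which the laws and the parameters $\kappa,\sigma,m,\lambda$ converge. Properties (a)–(c) persist in the limit, where $\kappa<1$ and $\kappa\sigma=0$.

If $\sigma=0$, then $\varepsilon=0$. If $\kappa=0$, then by (c) we may write $U=mZ+\tau G_0$, and $F$ is a function of $U$. In either case $\varepsilon$ is independent of $(Z,F)$, so that
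$$\mathbb E\operatorname{cov}\{Z,\psi_0(Z)\mid F\}=\mathbb ERZ=\lambda m\le0 .$$
Since $\psi_0$ is strictly increasing, $Z$ is a function of $F$, and $F=\psi_0(Z)$. Then $U$ is comonotone with $Z$, and (3.2) gives $\tau=0$. Also $\rho=\sigma$ in the limit. If this limit is positive, then $\gamma=\tau\sqrt\kappa/\rho\to0$ along the sequence, and so $\theta\to0$. This proves the claim. It follows that $s$ is small too.

*Step 2: conditional laws under $\mu_0$.* Write $T'=1-\theta+\theta\psi_0'$ for the derivative of $T$ with respect to $Z$. The density of $T$ is $e^{-H}$, where $H\{T(z)\}=z^2/2+\log T'(z)$ up to a constant. By A4, $|H''|\le C$ uniformly in $\theta\in[0,1]$.

Given $\bar V=v$, the density of $N$ is proportional to $\exp\{-x^2/2-H(v-sx)\}$. The second derivative of minus its logarithm is $1+O(s^2)$. For $s\le s_0$, the Brascamp–Lieb and Cramér–Rao inequalities give
$$\operatorname{var}(N\mid\bar V=v)=1+O(s^2),$$
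uniformly in $v$. By Gaussian concentration for strongly log-concave laws, an $L$-Lipschitz function of $N$ is conditionally sub-Gaussian with variance factor $2L^2$.

The derivative of $\psi_0(Z)$ with respect to $T$ is $k=\psi_0'/T'\in[c,C]$. So, if $s$ and $\theta\sigma^2$ are small, (2.6) gives
$$c\le\bar g'\le C,\qquad\theta\bar g'\le\frac{\theta b}{1-\theta+\theta b}+Cs^2 .\tag{6.2}$$

Given $V$, the derivative of $Y-\zeta$ with respect to $N$ is $\{\theta\sigma^2(1-\theta k)-k\bar\tau^2\}/s$. We have $s\ge\max(\theta\sigma,\bar\tau)$ and $1-\theta k=(1-\theta)/T'$. So this derivative is at most $C(\sigma+\tau)/(m+\gamma)$ in absolute value. Distinguishing $\theta\le1/2$ and $\theta>1/2$, we also find
$$\operatorname{var}\zeta\le\min(\sigma^2,\bar\tau^2/\theta^2)\le4(\sigma^2+\tau^2)/(m+\gamma)^2 .$$
Hence, for all real $u$,
$$\mathbb E_{\mu_0}\big[e^{u\{Y-g(V)\}}\mid V\big]\le e^{\nu^2u^2/2},\qquad\nu^2=\frac{C(\sigma^2+\tau^2)}{(m+\gamma)^2}.\tag{6.3}$$

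*Step 3: the multiplier vanishes.* Take $u=2\{F(V)-g(V)\}/\nu^2$ in (6.3). This shows that
$$\Xi=2\nu^{-2}\{F(V)-g(V)\}\{Y-F(V)\}$$
satisfies $\mathbb E_{\mu_0}e^\Xi\le1$. Therefore $\mathbb E_\mu\Xi\le\mathrm{KL}$.

Put $a_0=c/(m+\gamma)$. By (6.2), $g(v)-a_0v$ is nondecreasing and Lipschitz. Lemma 3.1(a) and Theorem 4.1 now give
$$a_0|\lambda|=-a_0\mathbb E_\mu RV\le-\mathbb E_\mu Rg(V)=\tfrac12\nu^2\,\mathbb E_\mu\Xi\le\gamma\nu^2|\lambda| .$$
By Step 1, $\gamma\nu^2/a_0\le C\theta(\sigma^2+\tau^2)<1$ if $\epsilon_0$ is small. Hence $\lambda=0$.

*Step 4: solution of (1.2).* As functions of $(\theta,s)$, define
$$c_0=\frac{\mathbb E\operatorname{var}(Z\mid V)}{s^2},\qquad c_1=\frac{\mathbb E\operatorname{cov}\{Z,\psi_0(Z)\mid V\}}{s^2},\qquad c_2=\frac{\mathbb E\operatorname{var}\{\psi_0(Z)\mid V\}}{s^2}.$$
They extend to positive $C^1$ functions on $[0,1]\times[0,s_0]$, with $c_j(\theta,0)=\mathbb E\{(\psi_0')^j/(T')^2\}$.

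To see this, write $Z=f_0(T)$ and $\psi_0(Z)=f_1(T)$, and put
$$\delta_i=-x\int_0^1f_i'(v-ysx)\,dy,\qquad I[q]=\int q\,\phi(x)e^{-H(v-sx)}dx .$$
Then, for $i,j\in\{0,1\}$,
$$c_{i+j}=\int\big\{I[\delta_i\delta_j]-I[\delta_i]I[\delta_j]/I[1]\big\}\,dv .$$
The functions $\delta_i$ and $H(v-sx)$, and their first derivatives in $(\theta,s)$, are continuous and polynomially bounded in $(v,x)$. By Step 2 the conditional moments of $N$ are polynomially bounded in $v$. Finally $I[1]\le Ce^{-v^2/C}$. So we may differentiate under the integral signs.

Note that $\mathbb E\operatorname{var}(N\mid V)=(1-\theta)^2c_0+2\theta(1-\theta)c_1+\theta^2c_2$. By (2.1), (2.5) and (2.6), the equations (1.2) are equivalent to
$$s^2=\theta\sigma^2B(\theta,s),\qquad\kappa=\theta K(\theta,s),\tag{6.4}$$
with the $C^1$ functions
$$B=\theta+(1-\theta)\frac{c_0}{c_1},\qquad K=(1-\theta)c_1+\theta c_2+\frac{1-\mathbb E\operatorname{var}(N\mid V)}{B}.$$
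We have $K(1,s)=1$. Moreover $\theta K(\theta,0)=\mathbb E(\theta\psi_0'/T')$, and this function of $\theta$ has derivative $\mathbb E\{\psi_0'/(T')^2\}\ge c$.

Put $\omega=\sigma\sqrt\theta$, and let $\Theta$ be the interval of $\theta\in[0,1]$ on which $\omega\le\omega_0$, for a small constant $\omega_0$. On $\Theta$ the map $s\mapsto\omega\sqrt{B(\theta,s)}$ is a contraction of $[0,s_0]$. Its fixed point satisfies $s(\theta)=O(\omega)$ and, by implicit differentiation, $\theta s'(\theta)=O(\omega)$. So $\theta K\{\theta,s(\theta)\}$ has derivative at least $c/2$ on $\Theta$ if $\omega_0$ is small.

This function vanishes at $0$. At the right endpoint of $\Theta$ it either equals $1$ or is at least $c\omega_0^2/(2\sigma^2)$, and both values exceed $\kappa$ if $\epsilon_0$ is small. Hence (6.4) has exactly one solution in $\Theta\times[0,s_0]$. By Step 1, every point of $\mathcal S$ corresponds to a solution in this set.

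The solution has $\theta\le2\kappa/c$, so $s^2=O(\kappa\sigma^2)$. It follows that $\theta=\theta_0\{1+O(s)\}$, where $\theta_0K(\theta_0,0)=\kappa$. Since $\kappa\le\bar\kappa$, $\theta$ stays away from $1$. So (6.2) gives (1.3), with $\gamma g'$ bounded away from $1$. The corresponding point of $\mathcal S$ is determined by $m>0$ and
$$\frac\gamma m=\frac\theta{1-\theta},\qquad\frac{\tau^2}{m^2}=\frac{s^2-\theta^2\sigma^2}{(1-\theta)^2}=\sigma^2\,\frac{\theta}{1-\theta}\,\frac{c_0}{c_1}.$$
With $\gamma_0=\theta_0/(1-\theta_0)$, this yields (6.1). $\square$

## 7. Conclusion

Under A1 and A2, the approximate roots of the isotonic score equation are completely described by (1.2) and (1.3). The reduction to two unknowns comes from the variable $V=U+\gamma F$. The fit is monotone in $V$, and the limiting joint law of $(Y,V)$ depends on the fitted link only through $m$ and $\gamma$. For the Lagrange equation, the multiplier bounds the departure from this law in relative entropy. In the cases of Theorem 6.1 that bound forces the multiplier to vanish.

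Several questions are left open.

- We have not proved that $\mathcal S$ has at most one point in general.
- The cubic link used in the simulations of [10] is covered by Theorem 5.1, but it does not satisfy A4.
- The results concern vectors at which the score is small. They say nothing about crossings of zero at which the score stays large, or about the convergence of a particular search algorithm.
- The proof of Lemma 4.1 uses the normality of the covariates in an essential way.

## References

[1] Asgari, K., Montanari, A. and Saeed, B. (2025). Local minima of the empirical risk in high dimension: general theorems and convex examples. arXiv:2502.01953.

[2] Balabdaoui, F. and Groeneboom, P. (2021). Profile least squares estimators in the monotone single index model. In *Advances in Contemporary Statistics and Econometrics*, 3–22. Springer.

[3] Balabdaoui, F., Groeneboom, P. and Hendrickx, K. (2019). Score estimation in the monotone single-index model. *Scand. J. Stat.* **46**, 517–544.

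[4] Bellec, P. C. (2022). Observable adjustments in single-index models for regularized M-estimators. arXiv:2204.06990.

[5] Berthier, R., Montanari, A. and Nguyen, P.-M. (2020). State evolution for approximate message passing with non-separable functions. *Inf. Inference* **9**, 33–79.

[6] Dai, R., Song, H., Barber, R. F. and Raskutti, G. (2021). Convergence guarantee for the sparse monotone single index model. arXiv:2105.07587.

[7] Donoho, D. and Montanari, A. (2016). High dimensional robust M-estimation: asymptotic variance via approximate message passing. *Probab. Theory Related Fields* **166**, 935–969.

[8] El Karoui, N., Bean, D., Bickel, P. J., Lim, C. and Yu, B. (2013). On robust regression with high-dimensional predictors. *Proc. Natl. Acad. Sci. USA* **110**, 14557–14562.

[9] Gordon, Y. (1985). Some inequalities for Gaussian processes and applications. *Israel J. Math.* **50**, 265–289.

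[10] Groeneboom, P. (2018). The Lagrange approach in the monotone single index model. arXiv:1812.01380.

[11] Kalai, A. T. and Sastry, R. (2009). The Isotron algorithm: high-dimensional isotonic regression. In *Proceedings of COLT 2009*.

[12] Maillard, A., Ben Arous, G. and Biroli, G. (2020). Landscape complexity for the empirical risk of generalized linear models. *Proc. Mach. Learn. Res.* **107**, 287–327.

[13] Montanari, A. and Zhou, K. (2022). Overparametrized linear dimensionality reductions: from projection pursuit to two-layer neural networks. arXiv:2206.06526.

[14] Sawaya, K., Uematsu, Y. and Imaizumi, M. (2024). High-dimensional single-index models: link estimation and marginal inference. arXiv:2404.17812.

[15] Sur, P. and Candès, E. J. (2019). A modern maximum-likelihood theory for high-dimensional logistic regression. *Proc. Natl. Acad. Sci. USA* **116**, 14516–14525.

[16] Thrampoulidis, C., Abbasi, E. and Hassibi, B. (2015). LASSO with non-linear measurements is equivalent to one with linear measurements. In *Advances in Neural Information Processing Systems* **28**.

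[17] Zhao, Q., Sur, P. and Candès, E. J. (2022). The asymptotic distribution of the MLE in high-dimensional logistic models: arbitrary covariance. *Bernoulli* **28**, 1835–1861.
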